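\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.-}\quad}

\begin{document}

\title{Observation time and decay rate of waves:\\ all admissible exponents occur in one planar domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that waves of frequency $\Lambda$ are observed from an open set $\omega$ in time $\Lambda^{1/\gamma}$. K.~D.~Phung noted that damping on $\omega$ then makes the energy decay like $t^{-2\gamma/3}$, and that decay like $t^{-\delta}$ gives back observation with $\gamma=\delta/2$. We prove that both exponents are optimal. In one bounded planar domain of class $C^2$, every pair of positive numbers with $2\gamma/3\le\delta\le2\gamma$ is the pair of best exponents of some open set $\omega$. The complement of $\omega$ consists of a segment and infinitely many thin pieces.
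\end{abstract}

\section{The wave equation and its time of observation}

Let $\Omega\subset\mathbb R^n$ be a bounded domain, convex or of class $C^2$, and let $\omega\subset\Omega$ be open and non-empty. We compare the solutions of
\[
\partial_t^2u-\Delta u=0\qquad\text{and}\qquad\partial_t^2w-\Delta w+1_\omega\partial_tw=0,
\]
with the Dirichlet boundary condition and non-zero initial data $(u_0,u_1)\in(H^2\cap H_0^1)\times H_0^1$. The frequency of the data is measured by
\[
\Lambda=\|(u_0,u_1)\|_{H^2\times H_0^1}\big/\|(u_0,u_1)\|_{H_0^1\times L^2}.
\]

Observability of $u$ in a fixed time is equivalent to exponential decay of $w$ \cite{Ha}, and is governed by the geometric control condition \cite{BLR}. For geometries with trapped rays, Phung \cite{Ph} considers the weaker properties
\begin{equation}
\|(u_0,u_1)\|_{H_0^1\times L^2}^2\le C\int_0^{C\Lambda^{1/\gamma}}\!\!\int_\omega|\partial_tu|^2\,dx\,dt,\tag{O$_\gamma$}
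\end{equation}
\begin{equation}
\|(w,\partial_tw)(t)\|_{H_0^1\times L^2}^2\le Ct^{-\delta}\|(u_0,u_1)\|_{H^2\times H_0^1}^2\qquad(t>0),\tag{D$_\delta$}
\end{equation}
where $\gamma,\delta>0$ and $C$ does not depend on the data. His Theorem 2.1 and the remark after it give
\begin{equation}
(\mathrm O_\gamma)\Longrightarrow(\mathrm D_{2\gamma/3}),\qquad(\mathrm D_\delta)\Longrightarrow(\mathrm O_{\delta/2}).\tag{1.1}
\end{equation}
Thus the time needed to damp waves of a given frequency lies between the time needed to observe them and the cube of that time.

Ammari and Triki \cite{AT} recently proved implications of this kind for general frequency-dependent times, and the cube appears there too. Related criteria for decay, and their optimality for abstract semigroups, are studied in \cite{AL,CPSST}. These arguments use no geometry, so one might expect better exponents for the Euclidean Laplacian and the damping $1_\omega$.

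The classical examples of polynomial decay \cite{BH,Ph1} have rays trapped between parallel walls, and they do not suggest a cube. In a rectangle with an undamped strip, bouncing ball waves force $\gamma\le1$, while $(\mathrm D_1)$ always holds \cite{AL}. When $\omega$ is itself a strip, the best $\delta$ is $4/3$ (see Nonnenmacher's appendix to \cite{AL}, and \cite{St}). We know of no earlier geometry in which the cube is needed. Our result is that nothing beyond (1.1) is true.

\head{Theorem 1.1}\textit{There is a bounded domain $\Omega\subset\mathbb R^2$ of class $C^2$, whose boundary is $C^\infty$ except at one point, with the following property. For all $\gamma,\delta>0$ such that}
\[
2\gamma/3\le\delta\le2\gamma,
\]
\textit{there is a non-empty open set $\omega\subset\Omega$, with a trapped ray, for which}
\[
(\mathrm O_{\gamma'})\ \textit{holds}\iff\gamma'\le\gamma,\qquad(\mathrm D_{\delta'})\ \textit{holds}\iff\delta'\le\delta.
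\]

\head{Remark}Both implications in (1.1) are therefore optimal, for every value of the exponent. Moreover a set which observes faster may damp more slowly: compare $(\gamma,\delta)=(2,4/3)$ with $(1,2)$.

\section{The damped wave equation and the Zeno effect}

The construction is motivated by a system of two resonant modes, $\dot x=i\tau y$, $\dot y=i\tau x$, with a weak coupling $\tau$ and initial state $(1,0)$. The observation $\int_0^T|y|^2\approx\tau^2T^3/3$ reaches $1$ at a time of order $\tau^{-2/3}$. If the damping $-y$ is added to the second equation, $x$ survives for a time of order $\tau^{-2}$. This inhibition of tunnelling by dissipation is known as the quantum Zeno effect \cite{MS,Sto}.

Our two modes are beams bouncing between nearly parallel walls. The second lies in $\omega$ and the first does not. The difficulty is that walls which trap one beam trap infinitely many others, whose tunnelling is far weaker. We therefore add to $\omega$ a neighbourhood of relative width $\eta$ of the nodal lines of the first beam. That beam has mass of order $\eta^3$ there. The main work is to show that the other trapped waves, at all frequencies, have mass almost $\eta$ there.

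\subsection{One cell}

We write $\|\cdot\|_A$ for the norm of $L^2(A)$, and omit $A$ when it is the whole domain under consideration. Put
\[
Q_\mu=(1+|\mu|)^{-1}(\Delta+\mu^2).
\]
A \emph{cell} is a set $Z=\{x\in I,\ 0<y<\pi+h(x)\}$, where $I$ is an open interval and $h\in C_0^\infty(I)$. Let $\mathcal D$ be the space of functions in $H^2(Z)$ which vanish on the top and bottom of $Z$.

\head{Theorem 2.1}\textit{Let $a,b,\sigma>0$ with $b>3a/2$. For each large integer $k$ there are a cell $Z$ and a compact set $F\subset Z$, with $|I|+\|h\|_{C^2}\to0$ as $k\to\infty$, such that the following holds with $\omega_Z=Z\setminus F$ and an absolute constant $C$.}
\begin{description}
\item[(i)]\textit{There is a real $e\in\mathcal D$, vanishing near the lateral sides, with $\|e\|=1$ and}
\[
\|e\|_{\omega_Z}\le Ck^{-3a/2},\qquad\|Q_ke\|\le k^{-b},\qquad\|Q_ke\|_F\le k^{-2b}.
\]
\item[(ii)]\textit{For all $\mu\ge0$ and $u\in\mathcal D$,}
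\[
\|u\|\le C(1+\mu)^{3a/2+\sigma}\big(\|u\|_{\omega_Z}+\|Q_\mu u\|\big).
\]
\item[(iii)]\textit{If also $Q_\mu u\in\mathcal D$, then, with $\Theta=(1+\mu)^{2b/3+\sigma}$,}
\[
\|u\|\le C\big(\Theta^{1/2}\|u\|_{\omega_Z}+\Theta^{3/2}\|Q_\mu u\|_{\omega_Z}+\Theta\|Q_\mu u\|+\Theta^2\|Q_\mu^2u\|\big).
\]
\end{description}

The proof is in the Appendix.

\subsection{Proof of Theorem 1.1}

\subsubsection{The geometry}

We let cells tuned to higher and higher frequencies accumulate, as Castro and Zuazua do for rough coefficients \cite{CZ}. Start from a smooth bounded domain whose part in $\{|x|<1\}$ is $(-1,1)\times(0,\pi)$. Enumerate the triples $(a_j,b_j,\sigma_j)$, $j\ge1$, of positive rationals with $b_j>3a_j/2$. For each, take a cell with $k_j\ge j$ and $|I_j|+\|h_j\|_{C^2}\le2^{-j-2}$, and centre it at $x=2^{-j}$. These cells are disjoint. Replacing the top side by $y=\pi+\sum_jh_j$ defines $\Omega$.

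Put $p=1/\gamma$ and $r=2/\delta$, so that $p\le r\le3p$. Choose two infinite sets of indices such that
\begin{align*}
&\text{along }\mathcal J_1:\quad 2b_j+3\sigma_j\le r,\quad3a_j\to r;\\
&\text{along }\mathcal J_2:\quad 3a_j+2\sigma_j\le p,\quad b_j=9a_j/2,\quad3a_j\to p.
\end{align*}
Remove from $\Omega$ the sets $F_j$, $j\in\mathcal J_1\cup\mathcal J_2$, and the segment $\{0\}\times(0,\pi)$. What remains is an open set $\omega$, and the segment is a trapped ray.

We square the estimates of Theorem 2.1 and sum over the chosen cells. Almost every point outside these cells is in $\omega$. For $u\in H^2\cap H_0^1(\Omega)$ and real $\mu$, (ii) gives
\begin{equation}
\|u\|\le C(1+|\mu|)^{r/2}\big(\|u\|_\omega+\|Q_\mu u\|\big).\tag{2.1}
\end{equation}
If also $Q_\mu u\in H^2\cap H_0^1(\Omega)$, we use (iii) on $\mathcal J_1$ and (ii) on $\mathcal J_2$. With $\Theta=(1+|\mu|)^p$, this gives
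\begin{equation}
\|u\|\le C\big(\Theta^{1/2}\|u\|_\omega+\Theta^{3/2}\|Q_\mu u\|_\omega+\Theta\|Q_\mu u\|+\Theta^2\|Q_\mu^2u\|\big).\tag{2.2}
\end{equation}

\subsubsection{The decay rate}

Let $P_\mu=-\Delta-\mu^2+i\mu1_\omega$. We use the theorem of Borichev and Tomilov \cite{BT} in the form of \cite[Proposition 2.4]{AL}: if no Dirichlet eigenfunction vanishes on $\omega$, then $(\mathrm D_{\delta'})$ is equivalent to
\[
\mu\|P_\mu^{-1}\|_{L^2\to L^2}=O(\mu^{2/\delta'})\qquad(\mu\to+\infty).
\]
The hypothesis holds by (2.1). For $\mu\ge1$ we have
\begin{equation}
\mu\|u\|_\omega^2\le\|P_\mu u\|\,\|u\|,\qquad\|Q_\mu u\|\le\mu^{-1}\|P_\mu u\|+\|u\|_\omega.\tag{2.3}
\end{equation}
So (2.1) yields $\|u\|\le C\mu^{r-1}\|P_\mu u\|$, which is $(\mathrm D_\delta)$.

Now take a cell in $\mathcal J_1$, extend its function $e$ by zero, and put $\mathcal R=k\|P_k^{-1}\|$. The first inequality of (2.3) also holds for $P_k^*$. By duality, $k\|P_k^{-1}1_\omega\|\le\mathcal R^{1/2}$, as in \cite{CPSST}. By (i), the norm of $k^{-1}P_ke$ is at most $Ck^{-3a/2}$ on $\omega$, and at most $2k^{-3a}$ outside $\omega$. Hence
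\[
1=\|e\|\le C\mathcal R^{1/2}k^{-3a/2}+2\mathcal Rk^{-3a},
\]
so $\mathcal R\ge ck^{3a}$. Since $3a_j\to r$, $(\mathrm D_{\delta'})$ fails for $\delta'>\delta$.

\subsubsection{The time of observation}

We apply the Fourier transform argument of \cite{BZ,Mi} to the second order estimate (2.2). Normalize $\|\nabla u_0\|^2+\|u_1\|^2=1$. Fix a real non-zero $\chi\in C_0^\infty(0,1)$ and put, for $T\ge1$,
\[
U_n(\mu)=\int e^{-i\mu t}\chi^{(n)}(t/T)\,\partial_tu(t)\,dt,\qquad\mathrm{Obs}=\int_0^T\|\partial_tu\|_\omega^2\,dt.
\]
The wave equation gives
\[
(\Delta+\mu^2)U_n=-2i\mu T^{-1}U_{n+1}+T^{-2}U_{n+2},
\]
so each $U_n$ belongs to $H^2\cap H_0^1$. By Plancherel's theorem,
\[
\int\|U_n\|^2d\mu\le C_nT,\qquad\int\|U_n\|_\omega^2d\mu\le C_n\mathrm{Obs},\qquad\int\mu^2\|U_0\|^2d\mu\le C\Lambda^2T.
\]
Here we used that $\Lambda$ is bounded below. The identity $\frac d{dt}\operatorname{Re}\langle u,\partial_tu\rangle=2\|\partial_tu\|^2-1$ shows that $\int\|U_0\|^2d\mu\ge2cT$ for large $T$. Thus the range $|\mu|\le C_1\Lambda$ contributes at least $cT$, if $C_1$ is large.

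Integrate the square of (2.2), for $U_0$, over this range. With $\Theta_1=(1+C_1\Lambda)^p$ we obtain
\[
cT\le C(\Theta_1+\Theta_1^3T^{-2})\,\mathrm{Obs}+C(\Theta_1^2T^{-2}+\Theta_1^4T^{-4})\,T.
\]
Taking for $T$ a large fixed multiple of $\Theta_1$ proves $(\mathrm O_\gamma)$.

Finally take a cell in $\mathcal J_2$ and the data $(0,e)$, for which $\Lambda\le Ck$. By the spectral theorem and (i),
\[
\|\partial_tu(t)-\cos(kt)e\|\le t\|(\sqrt{-\Delta}-k)e\|\le2tk^{-9a/2}.
\]
Hence $\mathrm{Obs}\le C\big(Tk^{-3a}+(Tk^{-3a})^3\big)$. If $\gamma'>\gamma$ and $T=Ck^{1/\gamma'}$, this tends to zero along $\mathcal J_2$, so $(\mathrm O_{\gamma'})$ fails. Both properties persist when the exponent is lowered, and Theorem 1.1 is proved.

\section{Conclusion}

Together with (1.1), Theorem 1.1 determines all pairs of finite positive best exponents for observation and damping in $C^2$ domains. Our domain is not convex, and the trapped segment lies in $\partial\omega$. We do not know whether $\delta=2\gamma/3$ can occur when $\Omega$ is convex or $C^\infty$, or when $\omega$ has a smooth boundary.

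\section{Appendix}

We prove Theorem 2.1. It suffices to treat real $u$. Let $\nu>0$ be small, to be fixed in Section 4.4, and put
\[
\eta=k^{-a},\quad\tau=k^{-b}=e^{-\ell^2/2},\quad\eps=k^{-\nu},\quad\kappa=\sqrt{\eps k},\quad\theta=\eps/k,
\]
\[
X=\kappa x,\qquad s=\eps y,\qquad m=\mu/k.
\]
Fix an integer $N\ge10$ with $\eps^N\le k^{-3}\tau^2$.

Limits are taken as $k\to\infty$, with $a,b,\nu,N$ fixed. We write $A\lesssim B$ for $A\le k^{o(1)}B$; for example $e^{C\ell}\lesssim1$. We write $f=\cO(B)$ if $f$ and each of its derivatives in $(X,y)$, or in the coordinates $(z,Y)$ below, are $\lesssim B$ in modulus. A positive function $f(X)$ is \emph{tame} if $f'/f=\cO(1)$. Cutoffs in $X$ or $z$ have derivatives bounded independently of $k$.

\subsection{A beam and its nodal coordinates}

We use a variant of Gaussian beams \cite{Ra}, in which the beam is chosen first and the wall is one of its nodal lines. Define $c_n$ and $\cE$ by
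\[
\sum_{n\ge0}c_n(s)\xi^n=\exp\Big(is\,\frac{\sqrt{1+\theta\xi}-1}\theta\Big),\qquad\cE[f]=e^{iky}\sum_{n=0}^Nc_n(s)f^{(2n)}(X).
\]
Each $c_n$ is a real homogeneous polynomial of degree $n$ in $(is,\theta)$. It equals $(is/2)^n/n!$ when $\theta=0$, and vanishes at $s=0$ if $n\ge1$. The generating function gives $(\partial_y^2+k^2)(e^{iky}c_n)=-\kappa^2e^{iky}c_{n-1}$. Therefore
\begin{equation}
(\Delta+k^2)\cE[f]=\kappa^2e^{iky}c_Nf^{(2N+2)},\qquad c_N=O(\eps^N)\quad(|y|\le4).\tag{A.1}
\end{equation}
If $f$ is tame, we can write
\[
\cE[f]=Ae^{i(ky+\varphi)},\qquad A=f\,(1+\cO(\eps^2)),\qquad\varphi=\frac{sf''}{2f}+\cO(\eps^2),
\]
with $A$ even and $\varphi$ odd in $s$. The imaginary part of $\cE[f]$ vanishes on $y=0$ and on the curve $ky+\varphi=k\pi$. This curve is a graph $y=\pi+h_f$, where
\begin{equation}
kh_f=-\frac{\pi\eps f''}{2f}+\cO(\eps^2).\tag{A.2}
\end{equation}

Let $\phi$ be a fixed smooth positive function with $\phi(0)=1$ and $\phi=e^{-X^2/2}$ for $|X|\ge1$. Put $V_0=\phi''/\phi$. From now on $A$ and $\varphi$ refer to $f=\phi$, on $|X|\le\ell+7$.

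Let $Y=y+\varphi/k$. The trajectories orthogonal to the level lines of $Y$ solve $dX/ds=\varphi_X/(1+\theta\varphi_s)$. Let $z=X+\cO(\eps^2)$ be the function which is constant on them and equals $X$ at $s=0$. Define $V$, $\alpha$, $g>0$ and $V_1$ by
\[
|\nabla Y|^{-2}=1-\theta V,\qquad\alpha=g^4=\frac{|\nabla z|^2}{\kappa^2|\nabla Y|^2},\qquad V_1=\kappa^{-2}g\,(1/g)_{YY}-g\,(g^2g_z)_z.
\]
Write the Laplacian in the orthogonal coordinates $(z,Y)$. For $u=\kappa^{1/2}gw$ one finds $u^2dx\,dy=(1-\theta V)w^2dz\,dY$ and
\begin{equation}
(1-\theta V)(\Delta+\mu^2)u=\kappa^{5/2}g\,(\cY-\cL)w,\tag{A.3}
\end{equation}
where
\[
\cY=\kappa^{-2}(\partial_Y^2+\mu^2),\qquad\cL=-\partial_z\alpha\partial_z+m^2V+V_1.
\]

We have $|\nabla Y|^2=(1+\theta\varphi_s)^2+\theta\varphi_X^2$ and $|\nabla z|^2=\kappa^2(z_X^2+\theta z_s^2)$. So $g,V,V_1$ are smooth functions of $(z,\eps Y,\theta)$, even in $Y$, whose derivatives in these three variables are $\lesssim1$. Expanding at $\eps Y=\theta=0$ gives
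\begin{equation}
\alpha-1,\quad V-V_0,\quad V_1\quad\text{are }\cO(\eps^2).\tag{A.4}
\end{equation}

We need more information for $|z|\le1$. Set $\theta=0$ for a moment and work modulo $O(s^N)$. Then $\Psi=Ae^{i\varphi}$ solves $\Psi_s=\frac i2\Psi_{XX}$. In Madelung's form \cite{Ma}, this reads
\[
V=2\varphi_s+\varphi_X^2=A_{XX}/A,\qquad(A^2)_s+(A^2\varphi_X)_X=0.
\]
Since $g^2=z_X$, the second equation gives $A=g\phi(z)$. The first then becomes $V+V_1=(\alpha\phi')_z/\phi$. Restoring $\theta$, we obtain
\begin{equation}
V+V_1=(\alpha\phi')_z/\phi+\cO(1/k)\qquad(|z|\le1).\tag{A.5}
\end{equation}
Introduce the variable $\psi=\int_0^z\phi^2$ and the function $R=\alpha\phi^4$. As $\theta\le\eps^8$, Taylor's formula gives, with all derivatives,
\begin{equation}
\mathbf v:=(R,R_\psi,R_{\psi\psi},V_\psi)=\sum_{i=0}^3(\eps Y)^{2i}\mathbf v_i(\psi)+O(\eps^8).\tag{A.6}
\end{equation}
The vectors $\mathbf v_i$ are computed at $\theta=0$ and depend only on $\phi$.

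\head{Lemma A}\textit{One can choose $\phi$ so that $V_0'(0)=0$, $V_0''\ge1$ on $\mathbb R$, and $\mathbf v_0,\dots,\mathbf v_3$ are linearly independent on an interval $|z|\le2z_0$, with $0<z_0<1/2$.}

\head{Proof}At $\theta=0$ and modulo $O(s^N)$, we have $R=A^4$ and $\partial_\psi=A^{-2}\partial_X$. Thus
\[
\mathbf v=\big(A^4,\ 4AA_X,\ 4A_X^2/A^2+4V,\ V_X/A^2\big).
\]
In particular $\det(\mathbf v_i(0))$ is a polynomial in finitely many derivatives of $\ln\phi$ at $0$.

By the Cauchy--Kovalevskaya theorem, $\Psi_s=\frac i2\Psi_{XX}$ has an analytic solution near the origin with
\[
\Psi=1,\qquad\Psi_X=s^2+8is^7\qquad\text{on the curve }X=s^8.
\]
By uniqueness $\Psi(X,-s)=\overline{\Psi(X,s)}$, so $\phi_*=\Psi(\cdot,0)$ is real. On the curve we have $A=1$, $A_X=s^2$, $\varphi=0$ and $\varphi_X=8s^7$. The curve is therefore the trajectory $z=0$. Differentiating $\varphi$ and $\varphi_X$ along it gives $V=-64s^{14}$ and $V_X=112s^6$. Hence, for the germ $\phi_*$,
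\[
\mathbf v|_{z=0}=(1,\ 4s^2,\ 4s^4-256s^{14},\ 112s^6),
\]
and the determinant is not zero. Also $\phi_*=1+O(X^4)$.

Take a cutoff $\chi$ with small support, equal to $1$ near $0$, and put
\[
\ln\phi=-X^2/2+\varsigma\chi\cdot(\ln\phi_*+X^2/2).
\]
The determinant is a polynomial in $\varsigma$ which is non-zero at $\varsigma=1$. So it is non-zero for all small $\varsigma>0$. For such $\varsigma$ we have $V_0''=2+O(\varsigma)\ge1$. Finally $V_0'(0)=0$, because the first and third derivatives of $\ln\phi$ vanish at $0$. \hfill$\square$

\medskip
We fix this $\phi$. It is independent of all the parameters.

\subsection{The resonant beam}

We look for a second profile which grows where $\phi$ decays and has almost the same nodal line. By (A.2),
\[
\mathcal Bf:=\frac{2(-1)^k}{\pi\eps}\operatorname{Im}\cE[f]\Big|_{y=\pi+h_\phi}=f''-V_0f+\eps\mathcal B_1f,
\]
where $\mathcal B_1$ is a differential operator of order $2N$ with coefficients $\cO(1)$. On $[0,\ell+6]$ define
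\[
f_0=\phi\int_0^X\phi^{-2},\qquad f_{n+1}=-\phi\int_0^X\phi(X')^{-2}\Big(\int_0^{X'}\phi\,\mathcal B_1f_n\Big)dX',\qquad f=\sum_{n=0}^N\eps^nf_n.
\]
Then $f_{n+1}''-V_0f_{n+1}=-\mathcal B_1f_n$, and $f_n=\cO(1/\phi)$ by induction. Hence
\begin{equation}
\mathcal Bf=\cO(\eps^{N+1}/\phi),\qquad\phi f'-\phi'f=1+\cO(\eps).\tag{B.1}
\end{equation}
On $[1,\ell+6]$ we have $\phi f_0\ge c/\ell$. So $f$ is tame there, and (B.1) gives $k(h_f-h_\phi)=\cO(\eps^N)$.

Let $\tilde\phi=\tau f$ on $[1,\ell+5]$ and $\tilde\phi=e^{-(X-\ell)^2/2}$ on $[\ell+6,3\ell]$. In between, interpolate the logarithms with a cutoff. The function $\tilde\phi$ is tame and $\tilde\phi\lesssim1$. Moreover $\tilde\phi\lesssim\tau$ on $[1,2]\cup[2\ell,2\ell+1]$.

We can now define the cell. Let $I=\{|X|<3\ell\}$. Take $h=h_\phi$ for $|X|\le\ell+4$ and $h=h_{\tilde\phi}$ for $\ell+5\le X\le2\ell+1$. Interpolate with a cutoff in between, and cut $h$ off to zero within one unit of $X$ at both ends. Then $h=\cO(\eps/k)$, so
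\[
\|h\|_{C^2(dx)}\lesssim\kappa^2\eps/k=\eps^2.
\]
Set
\[
G=\{|z|\le\ell,\ 0<Y<\pi\},\qquad\cT=\{Y\in(0,\pi):\operatorname{dist}(kY,\pi\mathbb Z)<\eta\},
\]
and let $F=G\cap\{Y\notin\cT\}$.

Let $e$ be the function $\chi(X)\operatorname{Im}\cE[\phi]=\chi A\sin kY$, normalized in $L^2(Z)$. Here $\chi=1$ for $|X|\le\ell+1$ and $\chi=0$ for $|X|\ge\ell+2$.

\head{Lemma B}\textit{The function $e$ satisfies (i), and}
\begin{equation}
\|e\|_{Z\setminus G}\le C\tau,\qquad\|e\|_{\omega_Z}\ge c\eta^{3/2}.\tag{B.2}
\end{equation}
\textit{There is a real $\tilde e\in\mathcal D$, vanishing near the lateral sides, such that}
\begin{equation}
\|\tilde e\|\lesssim1,\qquad|\langle e,\tilde e\rangle|\lesssim\tau,\qquad\|Q_k\tilde e\|\le\tau,\qquad\langle e,Q_k\tilde e\rangle\ge c\eps\tau.\tag{B.3}
\end{equation}

\head{Proof}The bounds on $e$ follow from the Gaussian decay of $\phi$ and from $\int_\cT\sin^2kY\,dY\asymp\eta^3$. The commutator with $\chi$ contributes $\lesssim\eps\tau$ to $Q_ke$, and is supported outside $G$. By (A.1), the rest of $Q_ke$ is at most $\tau^2$ in norm.

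On $1\le X\le2\ell+1$, the trace $t_0(X)$ of $\operatorname{Im}\cE[\tilde\phi]$ on the top of $Z$ is $\cO(\eps^N)$. Take $\tilde\chi\in C_0^\infty(1,2\ell+1)$ equal to $1$ on $[2,2\ell]$, and put
\[
\tilde e=\kappa^{1/2}\tilde\chi(X)\Big(\operatorname{Im}\cE[\tilde\phi]-\frac{y\,t_0}{\pi+h}\Big).
\]
The first two bounds in (B.3) hold because $\tilde\phi\lesssim1$, and $\phi\tilde\phi\lesssim\tau$ on the support of $e$. Up to an error $O(\tau^2)$, the function $(\Delta+k^2)\tilde e$ is the commutator with $\tilde\chi$, whose norm is $\lesssim\kappa^2\tau$. This gives the third bound. Only the part $1\le X\le2$ of the commutator meets the support of $e$. Its scalar product with $e$ is a positive constant times
\[
\kappa^2\tau\Big(\int_1^2\phi\,(2\tilde\chi'f'+\tilde\chi''f)+o(1)\Big)=\kappa^2\tau\Big(\int_1^2\tilde\chi'\,(\phi f'-\phi'f)+o(1)\Big).
\]
This is the usual Wronskian formula for the interaction of two wells \cite{HS}. The last integral tends to $1$ by (B.1). \hfill$\square$

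\subsection{Observation from the nodal lines}

The operator $H_0=-\partial_z^2+V_0$ on $L^2(\mathbb R)$ has compact resolvent. Its lowest eigenvalue is $0$, with eigenfunction $\phi$. Let $2\lambda_0$ be the next one. Put $\lambda=(\mu^2-k^2)/\kappa^2$, and call $\mu$ \emph{resonant} if $|\lambda|\le\lambda_0$.

\head{Lemma C}\textit{There is an absolute constant $M$ such that, if $\nu\le1/M$ and $k$ is large, then for all $\mu\ge0$ and all real $u\in\mathcal D$,}
\[
\|u\|\le\eps^{-M}\big(\|u\|_{Z\setminus G}+\|Q_\mu u\|+\rho\big),
\]
\textit{where $\rho=0$ if $m\le\eps^{1/2}$, $\rho=|\langle u,e\rangle|$ if $\mu$ is resonant, and $\rho=\eta^{-1/2}\|u\|_{\omega_Z}$ otherwise.}

\head{Proof}Suppose that the estimate fails along a sequence $k\to\infty$, with $\|u\|=1$. We pass to subsequences freely. Call a quantity \emph{negligible} if it is $O(\eps^{M-C})$, with an absolute exponent $C$ independent of $M$. Functions are measured in $L^2$. The three terms in the parenthesis are negligible, and so is $1/k$. Only finitely many exponents $C$ will occur, and we take $M$ larger than all of them.

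Let $w=\chi_0(z)u/(\kappa^{1/2}g)$, where $\chi_0=1$ for $|z|\le\ell$ and $\chi_0=0$ for $|z|\ge\ell+1$. We work on $\mathbb R\times(0,\pi)$, after cutting off $\alpha-1$, $V$ and $V_1$ between $|z|=\ell+2$ and $|z|=\ell+3$. Put $\bar m=\max(m,1)$ and $\cN=\mathbb R\times\cT$. Then $\|w\|\to1$, and (A.3) gives
\[
(\cY-\cL)w=\bar mr_0+\partial_zr_1,
\]
with $r_0,r_1$ negligible and supported in $|z|\le\ell+1$.

We use two elementary facts. The first is the multiplier identity
\begin{equation}
\int\big(-(\alpha v')'+Uv\big)(2\beta v'+\beta'v)=\int(2\alpha\beta'-\alpha'\beta)v'^2+\alpha\beta''vv'-U'\beta v^2.\tag{C.1}
\end{equation}
If $\beta$ depends only on $z$, and $v$ vanishes at $Y=0,\pi$, then $\cY v$ is orthogonal to this multiplier in $L^2(dz\,dY)$. Second, $\cT$ fills the fraction $2\eta/\pi$ of each interval $(i\pi/k,(i+1)\pi/k)$. So for $\Phi\in W^{1,1}(0,\pi)$,
\begin{equation}
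\Big|\frac\pi{2\eta}\int_\cT\Phi-\int_0^\pi\Phi\Big|\le\frac\pi k\int_0^\pi|\Phi'|.\tag{C.2}
\end{equation}

\head{Step 1}\emph{Removal of high horizontal frequencies.} Let $\Xi=\eps^{-1/8}\bar m$ and $\Pi=\vartheta(D_z/\Xi)$. Here $\vartheta$ is any fixed smooth, real, even function, equal to $0$ near the origin and to $1$ near infinity. Let $\Pi'$ be an operator of the same kind whose symbol is $1$ near $\operatorname{supp}\vartheta$.

Put $B=\partial_z^{-1}\Pi$ and $v=Bw$, so that $\|v\|\le C\Xi^{-1}\|v_z\|$. Apply (C.1) with $\beta=z$. By (A.4) and the choice of $\Xi$, its right side is $(2+o(1))\|v_z\|^2$. Thus
\[
\|\Pi w\|\le C\big\|(1+|z|)\big(B(\bar mr_0+\partial_zr_1)+[B,\cL]w\big)\big\|.
\]
The terms with $r_0,r_1$ are negligible. Next,
\[
[B,\cL]=-\partial_z[B,\alpha-1]\partial_z+[B,m^2V+V_1].
\]
We use the semiclassical calculus with small parameter $1/\Xi$ \cite{Zw}, in which $\Xi B$ has order $-1$. The two terms above have order at most $0$, with symbol seminorms $\lesssim\eps^2$ and $\lesssim\bar m^2/\Xi^2=\eps^{1/4}$ respectively. Their symbols are supported in $\operatorname{supp}\vartheta$, up to operators of norm $O(\Xi^{-n})$ for every $n$. The same holds after multiplication by $z$, since $z[B,U]=[z,B]U+[B,zU]$ and the coefficients are supported in $|z|\le\ell+3$. Therefore
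\[
\|\Pi w\|\lesssim\eps^{1/4}\|\Pi'w\|+\text{negligible}.
\]
Iterating $4M$ times shows that every such $\Pi w$ is negligible.

Let $W=\chi_1(z)(1-\Pi)w$, where $\chi_1=1$ for $|z|\le\ell+3/2$ and $\chi_1=0$ for $|z|\ge\ell+2$. Then $W-w$ is negligible. Up to remainders as above, $[\cL,\Pi]$ has a symbol of size $\lesssim\Xi$ supported in $\operatorname{supp}\vartheta'$, where $w$ is negligible. On $\operatorname{supp}\chi_1'$, the function $(1-\Pi)w$ and its $z$-derivatives are $O(\Xi^{-n})$ for every $n$. Hence, for $0\le i\le4$,
\begin{equation}
\|\partial_z^iW\|\le C\Xi^i,\qquad(\cY-\cL)W=\bar mr_2,\qquad\bar m^{-i}\partial_z^ir_2\text{ is negligible}.\tag{C.3}
\end{equation}
The passage from $w$ to $W$ acts only in $z$. So in the third case of the lemma we also know that
\begin{equation}
\eta^{-1/2}\bar m^{-i}\|\partial_z^iW\|_\cN\text{ is negligible}\qquad(0\le i\le4).\tag{C.4}
\end{equation}

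\head{Step 2}\emph{The range $m\le3/2$.} If $m\le\eps^{1/2}$, then (C.1) with $\beta=z$ gives $\|W_z\|^2\lesssim\eps$. Poincar\'e's inequality on $|z|\le\ell+2$ gives $\|W\|\to0$, a contradiction.

Suppose that $\eps^{1/2}<m\le3/2$, and let $j$ be an integer nearest to $\mu$. By (C.3), $\|(\partial_Y^2+\mu^2)W\|\lesssim\eps^{3/4}k$. Every other positive integer $j'$ satisfies $|j'^2-\mu^2|\ge(j'+\mu)/2$. Expanding in a sine series, we get
\begin{equation}
W=W_0(z)\sin jY+W_1,\qquad\|W_1\|+k^{-1}\|\partial_YW_1\|\to0.\tag{C.5}
\end{equation}

If $j\ne k$, then $\mu$ is not resonant. Also $k$ does not divide $j$, so $\int_\cT\sin^2jY\,dY=\eta$. By (C.2), $\eta^{-1/2}\|W_1\|_\cN\to0$. Now (C.4) gives $\|W_0\|\to0$, a contradiction.

If $j=k$, then $m=1+O(1/k)$ and $|\lambda|\le2/\eps$. Projecting (C.3) on $\sin kY$ and using (A.4), we find
\begin{equation}
\|(H_0-\lambda)W_0\|\to0.\tag{C.6}
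\end{equation}
If $\lambda\le\lambda_0$, this forces $\lambda\to0$, and $W_0$ is a multiple of $\phi$ up to $o(1)$. Then $\mu$ is resonant and $|\langle u,e\rangle|\to1$, again a contradiction.

Two cases remain: $m>3/2$, or $j=k$ with $\lambda>\lambda_0$. In both, $m\ge1$ and (C.4) holds.

\head{Step 3}\emph{Use of the nodal lines.} Put $q=W/\phi$. We prove that
\begin{equation}
\iint_{|z|\le z_0}\big(m^{-2}q_\psi^2+(1-m^{-2})q^2\big)\,d\psi\,dY\quad\text{is negligible}.\tag{C.7}
\end{equation}
All bounds in this step are uniform in $m\ge1$.

We first bound $W_Y$. Since $\kappa^2\Xi^2=\theta\eps^{-1/4}\mu^2$, multiplying (C.3) by $W$ gives $\|W_Y\|\le C\mu$. Consider
\[
\Phi(Y)=\int(W_Y^2+\mu^2W^2-\kappa^2W\cL W)\,dz.
\]
Its derivative is $\kappa^2\int(2mr_2W_Y-W\cL_YW)\,dz$, so its $W^{1,1}$ norm is at most $C\mu^2$. By (C.2) and (C.4),
\begin{equation}
\|W_Y\|_\cN\le C\eta^{1/2}\mu.\tag{C.8}
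\end{equation}

By (A.5), on $|z|\le1$ the equation in (C.3) becomes
\begin{equation}
q_{YY}+\mu^2q=\mu^2\theta\,\cH q+\mu r_3,\qquad\cH=-m^{-2}\partial_\psi R\,\partial_\psi+(1-m^{-2})V,\tag{C.9}
\end{equation}
where $m^{-i}\partial_\psi^ir_3$ is negligible for $i\le4$.

Let $(\cdot,\cdot)$ be the scalar product of $L^2(d\psi)$ at fixed $Y$. Call an operator $\sum_{i\le4}A_i(\psi,Y)(m^{-1}\partial_\psi)^i$ \emph{admissible} if its coefficients are real, supported in $|z|\le2z_0$, and $O(\eps^{-6})$ with all derivatives. If $\cA$ is admissible of order $i\le3$, then $m[\cH,\cA]$ is admissible of order $i+1$.

For a skew-symmetric admissible $\cA$ of order at most $3$, put $J_\cA(Y)=\mu^{-1}(\cA q,q_Y)$. Since $\mu\theta=\eps m$, (C.9) gives
\begin{equation}
J_\cA'=J_{\cA_Y}+\frac\eps2\big(m[\cH,\cA]q,q\big)+(\cA q,r_3).\tag{C.10}
\end{equation}
So $\int|J_\cA'|\le\eps^{-C}$. By (C.4) and (C.8), $\eta^{-1}\int_\cT|J_\cA|$ is negligible. It follows from (C.2) that
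\begin{equation}
\int_0^\pi|J_\cA|\,dY\quad\text{is negligible}.\tag{C.11}
\end{equation}

Now let $\cA=m^{-1}(2\beta\partial_\psi+\beta_\psi)$ be admissible, with $\beta=\beta(\psi,Y)$. The operator $\cS=\frac m2[\cH,\cA]$ is symmetric, of order $2$. Since $J_\cA$ vanishes at $Y=0,\pi$, integrating (C.10) shows that $\int(\cS q,q)\,dY$ is negligible.

We claim that $\cS$ may be replaced here by $\overline\cS$, where the bar denotes the mean over $Y\in(0,\pi)$. Let $\cK(Y)=\int_0^Y(\cS-\overline\cS)$, which vanishes at both ends. Multiply (C.9) by $\mu^{-2}(\cK_Yq-2\cK q_Y)$ and integrate by parts:
\begin{align*}
2\int(\cK_Yq,q)={}&\mu^{-2}\int(\cK_{YY}q,q_Y)+\mu^{-1}\int(r_3,\cK_Yq-2\cK q_Y)\\
&+\theta\int(\cH q,\cK_Yq)-2\theta\int(\cK\cH q,q_Y).
\end{align*}
The first three terms on the right are negligible; in the second, move $\cK$ onto $r_3$. For the last, split $\cK\cH$ into its skew-symmetric and symmetric parts:
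\[
2\theta\int(\cK\cH q,q_Y)=\eps\int J_{m[\cK,\cH]}-\frac\theta2\int\big((\cK\cH+\cH\cK)_Y\,q,q\big).
\]
This is negligible by (C.11) and because $\theta\le1/k$. Hence $\int(\overline\cS q,q)\,dY$ is negligible.

It remains to choose $\beta$. Let $\chi(\psi)\ge0$ be a cutoff supported in $|z|<2z_0$ and equal to $1$ for $|z|\le z_0$. Take polynomials $\beta_i(Y)$ with $\overline{\beta_iY^{2j}}=\delta_{ij}$ for $0\le i,j\le3$. By (A.6) and Lemma A, the vectors
\[
\eps^{-2i}\,\overline{\beta_i\mathbf v}=\mathbf v_i+O(\eps^2)
\]
form a basis of $\mathbb R^4$, uniformly for $|z|\le2z_0$. So there is a combination $\beta$ of the $\eps^{-2i}\beta_i$, with coefficients depending on $\psi$, for which $\cA$ is admissible and
\[
\overline{\beta\mathbf v}=(0,\ -\chi/3,\ -2\chi'/3,\ -\chi).
\]
Differentiating these relations in $\psi$ gives
\[
\overline{2R\beta_\psi-R_\psi\beta}=\chi,\qquad\overline{R\beta_{\psi\psi}}=0,\qquad-\overline{V_\psi\beta}=\chi.
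\]
By (C.1), applied to $\cH$,
\[
(\overline\cS q,q)=\int\chi\,\big(m^{-2}q_\psi^2+(1-m^{-2})q^2\big)\,d\psi.
\]
This proves (C.7).

\head{Step 4}\emph{Propagation from the centre.} Apply (C.1) to $W$, with a fixed smooth $\beta(z)$ equal to $-\operatorname{sign}z$ for $|z|\ge z_0$. By Lemma A and (A.4), $-\beta V_z\ge z_0/2$ for $z_0\le|z|\le\ell+2$. Also $m^{-2}\iint|\alpha_z|W_z^2\lesssim\eps^{7/4}$. Dividing by $m^2$, we obtain
\begin{equation}
\|W\|^2\le C\iint_{|z|\le z_0}(W^2+m^{-2}W_z^2)+o(1).\tag{C.12}
\end{equation}
If $m>3/2$, the right side tends to zero by (C.7).

If $j=k$ and $\lambda>\lambda_0$, then (C.7) shows that $W_0=c_*\phi$ on $|z|\le z_0$, for some number $c_*$, up to a negligible function. Test (C.6) against a fixed non-negative bump supported in this interval. Since $H_0\phi=0$ and $|\lambda|\le2/\eps$, we get $\lambda c_*\to0$, hence $c_*\to0$. By (C.5) and (C.7), the right side of (C.12) again tends to zero.

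In both cases this contradicts $\|W\|\to1$. \hfill$\square$

\subsection{Application to the proof of Theorem 2.1}

Part (i) is in Lemma B. We fix $\nu\le\min(1/M,1/8)$ so small that each of the finitely many powers of $1/\eps$ below is at most $k^{\sigma_0}$, where $\sigma_0=\frac1{12}\min(\sigma,b-3a/2)$. Write $Q=Q_\mu$.

\head{Step 1}\emph{Non-resonant frequencies.} Let $\mu\le k^{1/3}$. Take $\chi\in C_0^\infty(I)$, equal to $1$ for $|X|\le2\ell$, with $|\partial_x\chi|\le C/|I|$. Poincar\'e's inequality in $x$ gives
\[
\|\chi u\|^2\le|I|^2\|\nabla(\chi u)\|^2=|I|^2\big(\|u\,\partial_x\chi\|^2-\langle\Delta u,\chi^2u\rangle\big).
\]
Since $|I|(1+\mu)\to0$, we get $\|u\|\le C(\|u\|_{\omega_Z}+\|Qu\|)$.

Let $\mu>k^{1/3}$ be non-resonant. If $m>\eps^{1/2}$, then $\eta^{-1/2}\le\eps^{-a/4}\mu^{a/2}$. So in all cases Lemma C gives
\[
\|u\|\le C\mu^{(a+\sigma)/2}\big(\|u\|_{\omega_Z}+\|Qu\|\big).
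\]
As $a<2b/3$, these two estimates imply (ii) and (iii).

\head{Step 2}\emph{Resonant frequencies.} Here $\mu/k\to1$. Put
\[
d=\frac{\mu^2-k^2}{1+\mu},\quad\xi=\langle u,e\rangle,\quad v=u-\xi e,\quad D(u)=\|u\|_{\omega_Z}+\|Qu\|+\tau\|u\|.
\]
We have $\|(Q-d)e\|\le2\tau$, so Green's formula gives
\begin{equation}
|d\xi|\le\|Qu\|+2\tau\|u\|.\tag{4.1}
\end{equation}
Hence $\|Qv\|\le2\|Qu\|+4\tau\|u\|$. Lemma C, applied to $v$, and (B.2) yield
\begin{equation}
\|v\|\le C\eps^{-M}D(u).\tag{4.2}
\end{equation}
By (B.2), $c\eta^{3/2}|\xi|\le\|u\|_{\omega_Z}+\|v\|$. Thus $\|u\|\le C\eps^{-M}\eta^{-3/2}D(u)$. The term $\tau\|u\|$ is absorbed because $b>3a/2$, and (ii) follows.

We turn to (iii). If $|d|\ge\tau^{2/3}$, then (4.1) and (4.2) give
\[
\|u\|\le C\eps^{-M}\big(\|u\|_{\omega_Z}+\tau^{-2/3}\|Qu\|\big),
\]
which suffices. If $|d|<\tau^{2/3}$, we use the second beam. By Green's formula,
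\[
\xi\,\langle e,(Q-d)\tilde e\rangle=\langle Qu,\tilde e\rangle-d\langle u,\tilde e\rangle-\langle v,(Q-d)\tilde e\rangle.
\]
By (B.3), the left side has modulus at least $c\eps\tau|\xi|$. By (B.3) and (4.2), $|\langle u,\tilde e\rangle|\lesssim\eps^{-M}D(u)$. The same bound holds with $Qu\in\mathcal D$ in place of $u$. Therefore
\[
\|u\|\lesssim\eps^{-M-1}\big(\tau^{-1}D(Qu)+\tau^{-1/3}D(u)\big).
\]
After absorbing the term $\tau^{2/3}\|u\|$, this becomes
\[
\|u\|\le\eps^{-M-2}\big(\tau^{-1/3}\|u\|_{\omega_Z}+\tau^{-1}\|Qu\|_{\omega_Z}+\tau^{-1/3}\|Qu\|+\tau^{-1}\|Q^2u\|\big).
\]
Since $\Theta\ge\frac12k^\sigma\tau^{-2/3}$, this gives (iii) and proves Theorem 2.1. \hfill$\square$

\end{document}
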